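\documentclass{article}
\usepackage{amsfonts,amsmath,mathrsfs,amssymb,amsthm,indentfirst,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\def\Fbar{{\overline F}}
\def\oo{\infty}
\def\d{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}[1]{\le_{#1\hbox{-}{\rm cx}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\cite}{\citet}

\begin{document}

\title{Separation by Alternating Transfers: A Hardy--Littlewood--P\'olya Theorem for Convex Orders of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Hardy--Littlewood--P\'olya transfer theorem to convex-type orders of every degree $n\ge2$ on the real line. Let $X$ and $Y$ be comonotone random variables on a space with $N$ states, and let $0\le m<\min\{n,N\}$. Then $X$ is smaller than $Y$ in the $n$-th degree order with $m$ equal moments if and only if $Y$ is reached from $X$ by at most $N-m$ alternating transfers that preserve these moments. Such a transfer moves selected outcomes alternately up and down, and keeps two partial moments fixed at each of a set of interlacing thresholds. The bound $N-m$ is sharp. The theorem covers $n$-th degree stochastic dominance, the weak $n$-convex order and the $n$-convex order. We also prove a separation theorem of the same kind for all distributions with finite $(n-1)$-th moments and finitely many crossings. For $n\ge4$, no bound independent of $N$ can be imposed on the number of outcomes moved in one step, even if only an approximate decomposition is required.
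\medskip

\noindent\textbf{MSC2020 subject classification}: 60E15, 26D15, 91B05

\noindent\textbf{Keywords}: Higher-degree stochastic dominance; Weak $n$-convex order; Majorization; Transfer principle; Separation theorem; Cut criterion
\end{abstract}

\section{Introduction}

A stochastic order is usually defined by infinitely many inequalities. It becomes much easier to interpret and to use once every ordered pair is known to be a finite chain of explicit elementary changes. The model result is the transfer theorem of \cite{Mui03} and \cite{HLP52}: two vectors of length $N$ are ordered by majorization if and only if they are linked by at most $N-1$ transfers between two coordinates. In welfare economics these are the Pigou--Dalton transfers, and in risk theory they correspond to the mean-preserving spreads of \cite{RS70}.

Separation theorems serve the same purpose. \cite{Mak94} and \cite{Mul96} split the increasing convex order into the usual stochastic order and the convex order, and \cite{Mul96} also generated it by limits of chains of single-crossing pairs. At degree three, \cite{DLM14} split the weak $3$-convex order into a $2$-convex and a $3$-convex shift for nonnegative risks. \cite{SGZH26} removed the sign restriction and conjectured that the orders of higher degree split in a similar way into pure shifts, that is, into $d$-convex shifts of single degrees $d$. Transfer theorems are also known at degree three. \cite{SF87} characterized third-degree dominance with equal means by progressive and composite transfers, and \cite{Bra11} showed that two vectors in the $3$-convex order are linked by finitely many moves of three coordinates.

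From degree four on, the obvious extension is false. \cite{Fis82} proved that the moment-preserving shifts of minimal support generate the corresponding cone of finitely supported signed measures only up to degree three. \citet[Example 6.1]{Bra11} found vectors of length six in the $4$-convex order that cannot be linked by moves of four coordinates, and asked instead for continuous monotone paths. A path, however, says nothing about the form or the number of elementary steps. To our knowledge, no finite transfer theorem has been available beyond degree three.

This paper gives such a theorem for every degree. The missing steps come from the points at which two ordered integrated survival functions touch. Every intermediate distribution must respect such a point, a fact that drives the counterexample of \cite{SGZH26}. We build these points into the transfers. An \emph{alternating transfer} moves $k+2j+1$ outcomes in alternating directions. It preserves $k$ moments, and two partial moments at each of $j$ thresholds that interlace with the outcomes. Its definition involves only equalities and relative positions, and dominance follows automatically.

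Our main result, Theorem \ref{th-main}, concerns comonotone random variables on $N$ states of arbitrary positive probabilities. If they are ordered in degree $n$ with $m<\min\{n,N\}$ equal moments, then at most $N-m$ alternating transfers lead from one to the other. No state is added or split, ranks are preserved, and each outcome moves monotonically to its target. The bound is sharp and does not grow with the degree. The case $n=2$, $m=1$ is the classical theorem. Theorem \ref{th-sep} is a counterpart for general distributions with finite $(n-1)$-th moments and finitely many crossings. Theorem \ref{th-nec} shows that on a finite space, for $n\ge4$, the large transfers cannot be replaced by smaller ones or (when $m\le n-2$) by pure shifts, even approximately.

Several ingredients have classical sources. Our sufficient condition extends the cut criterion of \cite{KN63}; see also \cite{DLS98}. The interlacing inequalities are of the type introduced by \cite{SW53}. The zero count is a variant of those used for splines \citep{Sch81}, and the description of extreme rays by a maximal number of zeros follows the theory of Tchebycheff systems \citep{KS66}.

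Section \ref{sect-2} defines the orders and counts the touching points. Section \ref{sect-3} contains the extended cut criterion and the separation theorem for general distributions. The transfer theorem is proved in Section \ref{sect-4}, and the need for large transfers in Section \ref{sect-5}. Monotonicity is meant in the weak sense, and functions on $\R$ that agree almost everywhere are identified.

\section{Preliminaries}
\label{sect-2}

\subsection{Convex-type orders of higher degree}

We fix $n\ge2$ and write $r=n-1$. For $X\in L^r$ with survival function $\Fbar_X$, the $n$-th integrated survival function is $\Fbar_X^{[n]}(t)=\E[(X-t)_+^r]/r!$. The following family is taken from \cite{SGZH26}; see \cite{Liu14} and \cite{WW25} for its concave counterpart.

\begin{definition}
Let $X,Y\in L^{n-1}$ and $0\le m<n$. We write $X\cx{(n,m)}Y$ if $\Fbar_X^{[n]}\le\Fbar_Y^{[n]}$ on $\R$ and $\E[X^i]=\E[Y^i]$ for $1\le i\le m$.
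\end{definition}

The cases $m=n-1$ and $m=n-2$ are the $n$-convex and the weak $n$-convex order. The relation $X\cx{(n,0)}Y$ says that $-X$ dominates $-Y$ in $n$-th degree stochastic dominance on $\R$. By the $1$-convex order we mean the usual stochastic order.

\subsection{Contacts of integrated survival functions}

For a bounded measurable function $h$ with $\|h\|:=\int(1+|s|)^{r-1}|h(s)|\d s<\oo$, put
$$
 D_h(t)=\frac1{(r-1)!}\int_t^\oo(s-t)^{r-1}h(s)\d s,\quad t\in\R.
$$
This function is of class $C^{r-1}$. For $t\in\R$, the \emph{order} $o_h(t)$ is the largest $d\le r$ such that $D_h^{(i)}(t)=0$ for $0\le i<d$. We let $o_h(-\oo)$ be the largest $d\le r$ such that $\int s^ih(s)\d s=0$ for $0\le i<d$, and we set $o_h(\oo)=r$. For $h=\Fbar_Y-\Fbar_X$ we have $D_h=\Fbar_Y^{[n]}-\Fbar_X^{[n]}$, and
$$
 X\cx{(n,m)}Y\iff D_h\ge0\ \hbox{ and }\ o_h(-\oo)\ge m.
$$

If $\tau\in[-\oo,\oo]$ and $o_h(\tau)=r$, then
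\begin{equation}
\label{eq-flat}
 D_h(t)=\frac1{(r-1)!}\int_t^\tau(s-t)^{r-1}h(s)\d s,\quad t\in\R.
\end{equation}
If instead $o_h(\tau)=d<r$, then for some $c\ne0$, as $t\to\tau$,
\begin{equation}
\label{eq-asy}
 D_h(t)\sim c\,(t-\tau)^d\quad(\tau\in\R),\qquad D_h(t)\sim c\,|t|^{r-1-d}\quad(\tau=-\oo).
\end{equation}
For the second relation, note that $D_h(t)$ differs from the polynomial $\int_\R(s-t)^{r-1}h(s)\d s/(r-1)!$ by a term that tends to zero as $t\to-\oo$ and is bounded by $\|h\|$ for $t\le0$. It follows that
\begin{equation}
\label{eq-mono}
 |D_g|\le D_h\ \Longrightarrow\ o_g\ge o_h\ \hbox{ on }[-\oo,\oo].
\end{equation}

A \emph{contact} of $h$ is a connected component of $\{t\in[-\oo,\oo]:o_h(t)\ge1\}$. It is either a point or a nondegenerate closed interval. In the latter case $h=0$ and $o_h=r$ on it. Thus each contact $C$ has a well-defined order $o_h(C)$. For a closed interval $J\subseteq[-\oo,\oo]$, let $w_h(J)$ be the sum of the orders of the contacts that meet $J$, and put
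$$
 W_h=w_h([-\oo,\oo])-r.
$$
So $W_h$ counts all contacts except the one containing $\oo$.

Let $B_h(J)$ be the least number of intervals into which $J$ can be divided so that $h\ge0$ or $h\le0$ on each, with $B_h(J)=0$ if $h=0$ on $J$. Write $B_h=B_h([-\oo,\oo])$. Suppose $0<B_h<\oo$, and shrink each interval of a minimal division to the smallest open interval that carries the same part of $h$. The resulting intervals are the \emph{blocks} of $h$. The signs of $h$ on consecutive blocks alternate.

\begin{lemma}
\label{le-count}
If $D_h$ is not identically zero on a nondegenerate closed interval $J\subseteq[-\oo,\oo]$, then
$$
 w_h(J)\le B_h(J)+r-1.
$$
In particular, $B_h\ge W_h+1$ whenever $h\ne0$.
\end{lemma}

\begin{proof}
If $h=0$ on $J$, then $\oo\notin J$ and $D_h$ is a nonzero polynomial on $J$. Its degree is at most $r-1$, and equals $r-1-o_h(-\oo)$ if $-\oo\in J$. The claim follows. So let $h\ne0$ on $J$. We use induction on $r$, and it suffices to bound the total order of any finite family of contacts meeting $J$.

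For $r=1$, the function $h$ takes both signs between any two contacts, and $B_h(J)\ge1$. Hence the family has at most $B_h(J)$ members.

For $r\ge2$, replacing $r$ by $r-1$ replaces $D_h$ by $-D_h'$. A contact $\{-\oo\}$ of order less than $r$ keeps its order. Suppose the family has $c$ other members. On each of them $D_h$ vanishes, in the limiting sense at $\pm\oo$, and the order drops by one. Between two consecutive ones $D_h'$ takes both signs, so a new contact lies strictly between them. No two members of the family merge, since $D_h$ is not constant between them. The total order therefore drops by at most $c-(c-1)=1$, and the induction hypothesis applies.
\end{proof}

We call $h$ \emph{tight} if $D_h\ge0$ and $B_h=W_h+1<\oo$. The next two lemmas show that tight functions are the building blocks of the order.

\begin{lemma}
\label{le-comp}
Let $D_h\ge0$ and $B_h<\oo$. There exists $\delta>0$ such that $|D_g|\le D_h$ whenever $|g|\le|h|$, $\|g\|\le\delta$, and $o_g\ge o_h$ at one point of each contact of $h$.
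\end{lemma}

\begin{proof}
By Lemma \ref{le-count}, there are finitely many contacts. At a contact of order $r$, formula \eqref{eq-flat} holds for $g$ and $h$ with the same $\tau$. Since $h$ has constant sign immediately to either side of the contact, $|D_g|\le D_h$ on a neighbourhood of it that does not depend on $g$.

Near a finite contact $\tau$ of order $d<r$, Taylor's formula gives $|D_g(t)|\le K\|g\|\,|t-\tau|^d$, with $K$ independent of $g$. If $o_h(-\oo)=d<r$, possibly with $d=0$, then $|D_g(t)|\le K\|g\|\,|t|^{r-1-d}$ near $-\oo$. In both cases \eqref{eq-asy} gives the claim for small $\delta$. What remains is a compact subset of $\R$ on which $D_h>0$ and $|D_g|\le K\|g\|$.
\end{proof}

\begin{lemma}
\label{le-ext}
Let $h=h_1+\cdots+h_M$, where $M\ge1$ and the $h_i$ are nonzero, have constant sign, and are carried by disjoint open intervals. Suppose $D_h\ge0$ and $o_h(-\oo)\ge m$. Then $h$ is a sum of at most $M-m$ tight functions $f=\sum_i\theta_ih_i$ with $\theta_i\ge0$, each having exactly $B_f$ positive coefficients.
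\end{lemma}

\begin{proof}
Write $h_\theta=\sum_i\theta_ih_i$, and consider the closed pointed convex cone
$$
 \Theta=\{\theta\in[0,\oo)^M:\ D_{h_\theta}\ge0,\ o_{h_\theta}(-\oo)\ge m\}.
$$
Lemma \ref{le-count} gives $M>m$. A polynomial orthogonal to all $h_i$ has at least $M$ roots, so the $m$ moment equations are linearly independent. By Carath\'eodory's theorem, $(1,\ldots,1)$ is a sum of at most $M-m$ vectors spanning extreme rays of $\Theta$.

Let $\theta$ be such a vector, with $M'$ positive coordinates, and put $f=h_\theta$. Requiring $o_{h_\xi}\ge o_f$ at one point of each contact of $f$ imposes $W_f$ linear equations on $\xi$. If $M'\ge W_f+2$, they have a solution $\xi$ that is not proportional to $\theta$ and vanishes where $\theta$ does. Lemma \ref{le-comp} and \eqref{eq-mono} then give $\theta\pm\varepsilon\xi\in\Theta$ for small $\varepsilon$, contradicting extremality. Hence $M'\le W_f+1\le B_f\le M'$.
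\end{proof}

\section{Separation theorem for distributions with finitely many crossings}
\label{sect-3}

We first describe the admissible positions of crossings and thresholds.

\begin{definition}
Let $0\le k\le r$, $j\ge0$ and $q=k+2j$. A \emph{scheme} of type $(k,j)$ consists of nonempty intervals $I_i=(a_i,b_i)$, $0\le i\le q$, with $b_{i-1}\le a_i$ for $1\le i\le q$, and of real thresholds $t_1\le\cdots\le t_j$ such that
\begin{equation}
\label{eq-SW}
 a_{k+2l-r}<t_l<b_{k+2l-2},\quad l=1,\ldots,j.
\end{equation}
Here $a_i=-\oo$ for $i<0$, and $a_0=-\oo$ or $b_q=\oo$ is allowed.
\end{definition}

Let $\rho(t)$ be the number of indices $l$ with $t_l=t$. Condition \eqref{eq-SW} forces $2\rho(t)\le r$. A function $g$ \emph{follows} the scheme if it vanishes outside the intervals and $(-1)^{q-i}g\ge0$ on $I_i$. It is \emph{balanced} if
\begin{equation}
\label{eq-bal}
 o_g(-\oo)\ge k\quad\hbox{and}\quad o_g(t)\ge2\rho(t)\ \hbox{ for every threshold }t.
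\end{equation}
These are $q$ linear equations on $g$.

\begin{definition}
\label{de-shift}
A pair $X,Y\in L^{n-1}$ is an \emph{alternating shift} of degree $n$ and type $(k,j)$ if $\Fbar_Y-\Fbar_X$ has exactly $k+2j+1$ blocks, is nonnegative on the last one, and there are thresholds that form a scheme with these blocks and satisfy
\begin{equation}
\label{eq-mom}
\begin{aligned}
 \E[X^i]&=\E[Y^i], && 1\le i\le k,\\
 \E[(X-t)_+^{n-i}]&=\E[(Y-t)_+^{n-i}], && 1\le i\le2\rho(t),\ \ t\in\{t_1,\ldots,t_j\}.
\end{aligned}
\end{equation}
\end{definition}

Equations \eqref{eq-mom} say that $\Fbar_Y-\Fbar_X$ is balanced. The definition does not assume that $X$ and $Y$ are ordered. We now prove that they are.

\begin{lemma}
\label{le-rigid}
Fix a scheme of type $(k,j)$. Let $g\ne0$ be balanced and vanish outside the intervals. Suppose that on each $I_i$ it is everywhere positive, everywhere negative, or zero. Then $B_g=q+1$, $o_g(-\oo)=k$, and $D_g$ does not change sign.
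\end{lemma}

\begin{proof}
Let $I_{i_1}$ be the last interval on which $g\ne0$. If some nondegenerate contact lies to its left, let $\alpha$ be the right endpoint of the last such contact. Then $\alpha=a_{i_0}$ for some $i_0\le i_1$, and we put $A=\max\{i_0+r,k+1\}$. Otherwise put $\alpha=-\oo$, $i_0=0$ and $A=k+1$. With $d=o_g(\alpha)$, we have in both cases
\begin{equation}
\label{eq-A}
 A\le i_0+d+1,\quad\hbox{with equality only if }i_0=0\hbox{ and }d=k.
\end{equation}

Let $T$ be twice the number of indices $l$ with $t_l\in(\alpha,b_{i_1})$. All contacts in this interval are points, so Lemma \ref{le-count} gives
\begin{equation}
\label{eq-up}
 d+T\le w_g([\alpha,\oo])-r\le B_g([\alpha,\oo])-1\le i_1-i_0.
\end{equation}
Let $A'$ be the largest integer of the same parity as $q$ with $A'\le\min\{i_1+2,q\}$. Then $A'\ge i_1$, strictly unless $i_1=q$. By \eqref{eq-SW}, $t_l\in(\alpha,b_{i_1})$ whenever $A\le k+2l\le A'$. Hence
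$$
 T\ge A'-A+1\ge i_1-i_0-d.
$$
So equality holds here, in \eqref{eq-A} and in \eqref{eq-up}. This gives $i_0=0$, $i_1=q$, $B_g=q+1$ and $o_g(-\oo)=k$. It also shows that $D_g$ vanishes outside $(\alpha,b_q)$, and that its only zeros inside are the thresholds, with orders exactly $2\rho(t)$.

If $2\rho(t)<r$, there is no sign change at $t$, by \eqref{eq-asy}. If $2\rho(t)=r$, then \eqref{eq-SW} places $t$ inside one of the $I_i$. Since $r$ is then even, \eqref{eq-flat} shows again that there is no sign change.
\end{proof}

\begin{proposition}
\label{pr-cut}
If $g$ follows a scheme and is balanced, then $D_g\ge0$. In particular, every alternating shift $(X,Y)$ of degree $n$ and type $(k,j)$ satisfies $X\cx{(n,k)}Y$.
\end{proposition}

\begin{proof}
There is a nonzero balanced function $\phi(s)=e^{-|s|}\sum_{i=0}^qc_i\mathbf 1_{I_i}(s)$, because we have $q$ equations in $q+1$ unknowns. By Lemma \ref{le-rigid}, the $c_i$ are nonzero and alternate in sign, and we may take $c_q>0$. For $\varepsilon>0$ the lemma also applies to $g+\varepsilon\phi$. Thus $D_{g+\varepsilon\phi}$ does not change sign, and it is positive on $I_q$. Now let $\varepsilon\to0$.
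\end{proof}

For $j=0$ and $k=n-1$, this is the Karlin--Novikoff criterion. In general, each threshold allows two more crossings. The next result goes in the opposite direction.

\begin{proposition}
\label{pr-tight}
Let $f$ be tight. Its blocks, with suitable thresholds, form a scheme with $k=o_f(-\oo)$, which $f$ follows and for which $f$ is balanced. If $f$ vanishes nowhere on its blocks, then in addition:
\begin{itemize}
\item[{\rm(1)}] $D_f$ vanishes on no nondegenerate subinterval of $[a_0,b_q]$;
\item[{\rm(2)}] $o_g\ge o_f$ on $[-\oo,\oo]$ for every balanced $g$ that follows the scheme.
\end{itemize}
\end{proposition}

\begin{proof}
We first show that every bounded contact has even order. For orders below $r$, this follows from $D_f\ge0$ and \eqref{eq-asy}. If $t$ belongs to a bounded contact of order $r$, Lemma \ref{le-count} gives
$$
 B_f([-\oo,t])+B_f([t,\oo])\ge(W_f+2r)-2(r-1)>B_f.
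$$
So the contact lies inside a block. Since $D_f$ is positive close to it on both sides, \eqref{eq-flat} forces $r$ to be even.

Choose one point in each bounded contact, and list it half as many times as its order. This gives $t_1\le\cdots\le t_j$ with $W_f=k+2j$, so there are $k+2j+1$ blocks. Since $D_f\ge0$, we have $f\ge0$ on the last one. Moreover,
$$
 w_f([-\oo,t_l])\ge k+2l,\qquad w_f([t_l,\oo])\ge2(j-l+1)+r.
$$
By Lemma \ref{le-count}, at least $k+2l-r+1$ blocks meet $(-\oo,t_l)$ and at least $2(j-l+1)+1$ blocks meet $(t_l,\oo)$. This is \eqref{eq-SW}.

If $f$ vanishes nowhere on its blocks, the first paragraph shows that all bounded contacts are points, which gives (1). The contacts of $f$ are then the thresholds, the interval $[b_q,\oo]$, and, if $k\ge1$, either $\{-\oo\}$ (when $k<r$) or $[-\oo,a_0]$ (when $k=r$). This gives (2).
\end{proof}

We can now separate any ordered pair with finitely many crossings.

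\begin{theorem}
\label{th-sep}
Let $0\le m<n$, and let $X,Y\in L^{n-1}$ have different distributions. Suppose that $\Fbar_Y-\Fbar_X$ changes sign $S<\oo$ times. Then $X\cx{(n,m)}Y$ if and only if there exist $L\le S+1-m$ and $Z_0,\ldots,Z_L\in L^{n-1}$, with $Z_0\stackrel d=X$ and $Z_L\stackrel d=Y$, such that each $(Z_{\nu-1},Z_\nu)$ is an alternating shift of degree $n$ and of a type $(k,j)$ with $k\ge m$.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{pr-cut}. For necessity, divide $\R$ into $S+1$ intervals, closed on the left, on which $h=\Fbar_Y-\Fbar_X$ has alternating signs. Lemma \ref{le-ext}, applied to the restrictions of $h$, gives $h=f_1+\cdots+f_L$ with $L\le S+1-m$ and all $f_\nu$ tight. Put $G_\nu=\Fbar_X+f_1+\cdots+f_\nu$.

On each of the intervals, $G_\nu$ is a convex combination of $\Fbar_X$ and $\Fbar_Y$. At a division point $c$ where the sign of $h$ passes from $+$ to $-$, we have
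$$
 G_\nu(c-)\ge\Fbar_X(c-)\ge\Fbar_X(c)\ge G_\nu(c).
$$
At the other division points the same holds with $\Fbar_Y$ in place of $\Fbar_X$. Hence $G_\nu$ is the survival function of some $Z_\nu\in L^{n-1}$. By Proposition \ref{pr-tight} and \eqref{eq-mono}, each step is an alternating shift with $k=o_{f_\nu}(-\oo)\ge m$.
\end{proof}

\section{Transfer theorem on a finite probability space}
\label{sect-4}

The proof of Theorem \ref{th-sep} mixes distributions, so it splits probabilities. This is not possible when the states are given, as with a population of individuals or a list of scenarios. From now on $\Omega=\{1,\ldots,N\}$, and state $\omega$ has probability $p_\omega>0$. The distributions of random variables on $\Omega$ do not form a convex set.

For $X,Y$ on $\Omega$, the \emph{range} of a state $\omega$ is the open interval between $X(\omega)$ and $Y(\omega)$. Then
\begin{equation}
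\label{eq-h}
 \Fbar_Y-\Fbar_X=\sum_\omega p_\omega\,{\rm sgn}\big(Y(\omega)-X(\omega)\big)\,\mathbf 1_{{\rm range}(\omega)}.
\end{equation}

\begin{definition}
A pair $(X,Y)$ on $\Omega$ is an \emph{alternating transfer} of degree $n$ and type $(k,j)$, where $0\le k<n$ and $j\ge0$, if:
\begin{itemize}
\item[{\rm(1)}] exactly $k+2j+1$ states change their value, and their ranges are disjoint;
\item[{\rm(2)}] listed from the highest range down, these states move up, down, up, and so on;
\item[{\rm(3)}] equations \eqref{eq-mom} hold for thresholds $t_1\le\cdots\le t_j$ that interlace with the ranges as in \eqref{eq-SW}.
\end{itemize}
\end{definition}

Thus an alternating transfer is an alternating shift in which each block is produced by a single state. It involves one more state than it has equations. Type $(0,0)$ raises one outcome, and type $(1,0)$ is a mean-preserving spread between two outcomes.

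\begin{example}
{\rm Take three equally likely states, $X=(0,37,62)$ and $Y=(21,26,64)$. Both vectors have sum of squares $5213$ and sum of cubes $288981$. So $(X,Y)$ is an alternating transfer of degree $4$ and type $(0,1)$, with threshold $0$, and $X\cx{(4,0)}Y$. On six equally likely states, the passage from $(-62,-37,0,0,37,62)$ to $(-64,-26,-21,21,26,64)$ has degree $4$ and type $(3,1)$. It belongs to the symmetric family in Theorem 6.4 of \cite{Bra11}.}
\end{example}

After relabelling the states, a comonotone pair consists of two increasing functions on $\Omega$. For equal probabilities, this only amounts to sorting two vectors. More generally, any two finitely supported distributions can be realized in this way through their quantile functions.

\begin{theorem}
\label{th-main}
Let $n\ge2$ and $0\le m<\min\{n,N\}$, and let $X$ and $Y$ be increasing on $\Omega$.
\begin{itemize}
\item[{\rm(1)}] $X\cx{(n,m)}Y$ if and only if there exist $L\le N-m$ and random variables $X=Z_0,Z_1,\ldots,Z_L=Y$ on $\Omega$ such that each $(Z_{\nu-1},Z_\nu)$ is an alternating transfer of degree $n$ and of a type $(k,j)$ with $k\ge m$. The chain can be chosen so that every $Z_\nu$ is increasing and $Z_\nu(\omega)$ is monotone in $\nu$ for every $\omega$.
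\item[{\rm(2)}] For all such $n,m,N$ and all probabilities $p_\omega$, there is an increasing pair with $X\cx{(n,m)}Y$ that cannot be joined by fewer than $N-m$ alternating transfers.
\end{itemize}
\end{theorem}

The proof needs small moves that solve the nonlinear equations \eqref{eq-mom}. The following lemma supplies them, also when starting points coincide with each other or with thresholds. It does not assume \eqref{eq-SW}.

\begin{lemma}
\label{le-move}
Let $0\le k\le r$ and $q=k+2j$, and let $t_1\le\cdots\le t_j$ satisfy $2\rho(t)\le r$ for all $t$. Let $\pi_0,\ldots,\pi_q>0$ and $\delta>0$. Suppose that the open intervals between $z_i$ and $z_i+(-1)^{q-i}\delta$, $0\le i\le q$, are disjoint and listed from left to right. Then there exist $\lambda_i\ge0$ with sum one such that
$$
 g=\sum_{i=0}^q(-1)^{q-i}\pi_i\mathbf 1_{R_i}
$$
satisfies \eqref{eq-bal}, where $R_i$ is the interval between $z_i$ and $z_i+(-1)^{q-i}\delta\lambda_i$.
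\end{lemma}

\begin{proof}
Condition \eqref{eq-bal} says that $g$ is orthogonal to the space $\mathscr U$ spanned by $s^i$, $0\le i<k$, and $(s-t)_+^{r-1-i}$, $0\le i<2\rho(t)$. Here $(s-t)_+^0=\mathbf 1_{\{s>t\}}$.

We claim that no $u\in\mathscr U$ takes strictly alternating signs at $q+1$ points different from the thresholds. Taking divided differences in $t$, we see that off the thresholds $u$ is a pointwise limit of functions
$$
 v(s)=P(s)+\sum_{l=1}^{2j}c_l(s-\tau_l)_+^{r-1},\qquad\deg P<k.
$$
So it suffices to show that $v$ has at most $q$ blocks. An integration adds at most one block, and adds none if the primitive vanishes near $-\oo$. If $k=r$, the step function $v^{(r-1)}$ has at most $2j+1$ blocks, and $v$ has at most $2j+r$. If $k<r$, then $v^{(k)},\ldots,v^{(r-1)}$ vanish near $-\oo$. Hence they have at most $2j$ blocks, and $v$ has at most $2j+k$. This proves the claim.

Let $\Delta$ be the unit simplex in $\R^{q+1}$. For $\lambda\in\Delta$, let $A_i^\lambda(u)$ be the average of $u$ over $R_i$. When $\lambda_i=0$, take the corresponding one-sided limit at $z_i$. These linear functionals on $\mathscr U$ are continuous in $\lambda$. Put
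$$
 \Gamma(\lambda)=\Big\{\mu\in\Delta:\ \sum_i(-1)^{q-i}\pi_i\mu_iA_i^\lambda=0\Big\}.
$$
If $\Gamma(\lambda)$ were empty, a separating hyperplane would give $u\in\mathscr U$ with $(-1)^{q-i}A_i^\lambda(u)>0$ for all $i$, contrary to the claim. Also, $\Gamma$ has convex values and a closed graph. By Kakutani's fixed point theorem, $\lambda\in\Gamma(\lambda)$ for some $\lambda$. For this $\lambda$ and every $u\in\mathscr U$, we have $\int ug=\delta\sum_i(-1)^{q-i}\pi_i\lambda_iA_i^\lambda(u)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}(1)]
Sufficiency follows from Proposition \ref{pr-cut}. Suppose $X\cx{(n,m)}Y$ and $X\ne Y$, and put $h=\Fbar_Y-\Fbar_X$. Since $X$ and $Y$ are increasing, the range of a rising state is disjoint from that of a falling state. So there is no cancellation in \eqref{eq-h}. Define
$$
 e(X,Y)=\#\{\omega:X(\omega)\ne Y(\omega)\}-W_h.
$$
Then $1\le e(X,Y)\le N-m$ by Lemma \ref{le-count}, while $e(Y,Y)=0$. We will construct an increasing $Z$, lying between $X$ and $Y$ in every state, such that $(X,Z)$ is an alternating transfer with $k\ge m$ and
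$$
 Z\cx{(n,m)}Y,\qquad e(Z,Y)<e(X,Y).
$$
Iteration then proves the assertion. Below, ranges refer to the pair $(X,Y)$ unless stated otherwise.

\emph{Step 1. Choice of the states.} Apply Lemma \ref{le-ext} to the restrictions of $h$ to the connected components of the union of all ranges. We obtain a tight $f$ with $0\le D_f\le D_h$. Its blocks $I_0,\ldots,I_q$ are among these components, and $f$ vanishes nowhere on them. Fix the scheme of type $(k,j)$ given by Proposition \ref{pr-tight}. By that proposition and \eqref{eq-mono},
\begin{equation}
\label{eq-ord}
 o_g\ge o_f\ge o_h\quad\hbox{for every balanced $g$ that follows the scheme.}
\end{equation}

Among the states with nonempty range in $I_i$, let $\omega_i$ be the largest if they rise and the smallest if they fall. Let $\mathscr Z$ be the set of all $Z$ that lie between $X$ and $Y$, agree with $X$ outside $\{\omega_0,\ldots,\omega_q\}$, and for which $g=\Fbar_Z-\Fbar_X$ is balanced and $D_g\le D_h$. Each such $g$ follows the scheme. So Proposition \ref{pr-cut} gives $D_g\ge0$, and $X\cx{(n,m)}Z\cx{(n,m)}Y$.

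Every $Z\in\mathscr Z$ is increasing. Indeed, if $\omega_i<N$ rises, then $X(\omega_i+1)\ge Y(\omega_i)$, since otherwise $\omega_i+1$ would have a range overlapping that of $\omega_i$. As $Y(\omega_i+1)\ge Y(\omega_i)$ too, we get $Z(\omega_i+1)\ge Z(\omega_i)$. Falling states are treated symmetrically.

The set $\mathscr Z$ is compact and contains $X$. Let $Z^*$ maximize $\E|Z-X|$ over $\mathscr Z$.

\emph{Step 2. A formula for the change in $e$.} Let $Z\in\mathscr Z$ and $h'=\Fbar_Y-\Fbar_Z$. Since $0\le D_{h'}\le D_h$, every contact of $h$ lies in a contact of $h'$. Call $\omega_i$ \emph{finished} if $Z(\omega_i)=Y(\omega_i)$. For a contact $C$ of $h'$, let $\kappa(C)$ be the number of finished states whose range meets the interior of $C$, and put
$$
 \gamma(C)=\kappa(C)+o_{h'}(C)-w_h(C).
$$
No range meets the interiors of two contacts of $h'$. Otherwise $h'$ would have constant sign and zero integral between them, so it would vanish there and they would coincide. Let $\kappa_0$ be the number of finished states not counted in any $\kappa(C)$. Then
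\begin{equation}
\label{eq-e}
 e(X,Y)-e(Z,Y)=\kappa_0+\sum_C\gamma(C).
\end{equation}

We claim that $\gamma(C)\ge0$ for every $C$. If $C$ is a point, this is \eqref{eq-mono}. If $C$ is nondegenerate and its interior meets no range, then $h=0$ on $C$, and $w_h(C)\le r$ by Lemma \ref{le-count}.

Now let $C=[\alpha,\beta]$, and let the range of $\omega$ meet $(\alpha,\beta)$. Since $h'=0$ on $C$, the open interval between $Z(\omega)$ and $Y(\omega)$ misses $(\alpha,\beta)$. In particular, $\omega$ is one of the $\omega_i$. Suppose that it is unfinished. If it falls, then $Y(\omega)<Z(\omega)\le\alpha<X(\omega)$. So $h'$ is nonpositive and nonzero on $(Y(\omega),\alpha)$, and \eqref{eq-flat} gives $D_{h'}(Y(\omega))<0$, which is impossible. Hence it rises, and
\begin{equation}
\label{eq-pass}
 X(\omega)<\beta\le Z(\omega)<Y(\omega).
\end{equation}
At most one $\omega_i$ satisfies \eqref{eq-pass}, because their ranges are disjoint. By Lemma \ref{le-count},
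$$
 w_h(C)\le B_h(C)+r-1\le\kappa(C)+r.
$$
This proves the claim. It also shows that if $\kappa(C)\ge1$ and $\gamma(C)=0$, then some $\omega_i$ satisfies \eqref{eq-pass}.

\emph{Step 3. We have $e(Z^*,Y)<e(X,Y)$.} Use the notation of Step 2 for $Z=Z^*$, and put $g^*=h-h'$. Suppose the inequality fails. Then $\kappa_0=0$ and $\gamma(C)=0$ for all $C$. We first show that the unfinished $\omega_i$ admit arbitrarily small nonzero further moves towards $Y$ that change the survival function by a balanced function $\tilde g$.

If no state is finished, this is Lemma \ref{le-move}. Otherwise, let $C=[\alpha,\beta]$ be the contact whose interior meets the range of the highest finished state. By Step 2, some $\omega_i$ satisfies \eqref{eq-pass}. Then $\beta\in I_i$, and $\omega_i,\ldots,\omega_q$ are all unfinished. Any earlier block of $f$ that meets $(\alpha,\oo)$ contains a range meeting $(\alpha,\beta)$, and this range belongs to a finished state. Hence
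$$
 B_f([\alpha,\oo])\le\kappa(C)+q-i+1.
$$
On $C$ we have $D_h=D_{g^*}$, so \eqref{eq-ord} gives $o_f=o_h$ there. Thus $w_f(C)=w_h(C)=\kappa(C)+r$. Let $j'$ be the number of indices $l$ with $t_l>\beta$. Counting also these thresholds and the contact $[b_q,\oo]$, we obtain
$$
 w_f([\alpha,\oo])=\kappa(C)+2r+2j'.
$$
Lemma \ref{le-count} now yields $r+2j'\le q-i$. So we may apply Lemma \ref{le-move} to the highest $r+2j'+1$ of the states $\omega_i,\ldots,\omega_q$, with $r$ in place of $k$ and with the $j'$ thresholds above $\beta$. The resulting $\tilde g$ vanishes to the left of $\beta$ and has $o_{\tilde g}(-\oo)=r$. Its order is therefore $r$ on $[-\oo,\beta]$, so it is balanced for the whole scheme.

In either case $|\tilde g|\le|h'|$, and $o_{\tilde g}\ge o_h$ by \eqref{eq-ord}. Let $C$ now be any contact of $h'$. Since $\gamma(C)=0$, we have $w_h(C)\ge o_{h'}(C)$. If $C$ is a point, it follows that $o_{\tilde g}\ge o_{h'}$ there. If $C$ is nondegenerate, then $D_{\tilde g}$ is a polynomial on $C$. Were it nonzero, its zeros would be isolated, and $w_{\tilde g}(C)\ge w_h(C)\ge r$ would contradict Lemma \ref{le-count}. So $o_{\tilde g}=r$ on $C$. By Lemma \ref{le-comp}, $D_{\tilde g}\le D_{h'}$ when the further move is small. That move stays in $\mathscr Z$ and increases $\E|Z-X|$, contradicting the choice of $Z^*$.

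\emph{Step 4. Reduction to one piece.} Cut $g^*\ne0$ at its bounded nondegenerate contacts, which we call gaps. This gives $g^*=g_1+\cdots+g_M$. Each state that moves under $Z^*$ contributes to exactly one piece. Let $Z^\nu$ be obtained from $X$ by making only the moves in $g_\nu$. By \eqref{eq-flat}, $D_{g_\nu}$ equals $D_{g^*}$ on the stretch between the adjacent gaps and vanishes elsewhere; the first and last stretches are unbounded. Hence $0\le D_{g_\nu}\le D_{g^*}$, and $Z^\nu\in\mathscr Z$ by \eqref{eq-mono}.

By Step 3, some term on the right of \eqref{eq-e} is positive for $Z^*$. If $\kappa_0>0$, choose the piece $g_\nu$ that contains a state counted in $\kappa_0$. Since $D_{h-g_\nu}\ge D_{h'}$, this state is also counted in $\kappa_0$ for $Z^\nu$.

Otherwise $\gamma(C)>0$ for some contact $C$ of $h'$. This contact cannot contain a gap. Indeed, $D_h=D_{h'}+D_{g^*}$, and hence $D_f$, would vanish on that gap, contrary to Proposition \ref{pr-tight}(1). So $C$ meets at most one closed stretch. For a suitable $\nu$ we then have $D_{h-g_\nu}=D_{h'}$ near $C$, and all states counted in $\kappa(C)$ belong to $g_\nu$. Thus $C$ is a contact of $h-g_\nu$ with the same value of $\gamma$.

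In both cases Step 2 gives $e(Z^\nu,Y)<e(X,Y)$.

\emph{Step 5. The piece is an alternating transfer.} Write $g=g_\nu$ and $Z=Z^\nu$. Let $\omega_{i_0}$ and $\omega_{i_1}$ be the lowest and highest states that move, and let $\alpha<\beta$ be the endpoints of the support of $g$. Since $D_g\ge0$, the state $\omega_{i_1}$ rises, so $i_1$ has the same parity as $k$. All bounded contacts of $g$ are points.

If $o_g(-\oo)=r$, we count the thresholds with $i_0+r<k+2l\le i_1$. They lie in $(\alpha,\beta)$ by \eqref{eq-SW}, and so $W_g\ge r+(i_1-i_0-r)$. If $o_g(-\oo)<r$, we count those with $k+2l\le i_1$. They lie below $\beta$, and so $W_g\ge k+(i_1-k)$. In both cases,
$$
 i_1-i_0+1\le W_g+1\le B_g\le\#\{\omega:Z(\omega)\ne X(\omega)\}\le i_1-i_0+1.
$$
Thus $g$ is tight, and each of its blocks is produced by one state. By Proposition \ref{pr-tight}, $(X,Z)$ is an alternating transfer whose type has first entry $o_g(-\oo)\ge m$. This completes the construction.
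\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}(2)]
Let $X(\omega)=\min\{\omega,m+1\}$, and treat the top $N-m$ states as a single state. Lemma \ref{le-move} with $k=m$, $j=0$ and $\delta=1/3$ gives an increasing $Y\ne X$, and $X\cx{(n,m)}Y$ by Proposition \ref{pr-cut}. By Lemma \ref{le-count}, all $m+1$ values move. So $Y$ takes the value $\max Y>\max X$ in $N-m$ states.

An alternating transfer never lowers the maximum, so no member of a chain from $X$ to $Y$ exceeds $\max Y$. In each transfer, the highest moving state ends strictly above all other moving states. Each transfer therefore brings at most one state to the value $\max Y$, and at least $N-m$ transfers are needed.
\end{proof}

Let us compare with the known low-degree results. For $n=2$, condition \eqref{eq-SW} forces $j=0$. With equal probabilities, Theorem \ref{th-main} is then the transfer theorem for majorization ($m=1$) or weak majorization ($m=0$). For $n=3$, each threshold lies inside the range of a rising state and has order $r=2$. Cutting the transfer at its thresholds and performing the parts from left to right gives one transfer of type $(k,0)$ followed by $j$ transfers of type $(2,0)$. A transfer of type $(k,0)$ is a $(k+1)$-convex shift by the Karlin--Novikoff criterion. Hence, for $n\le3$, finitely many pure shifts of at most three states each always suffice.

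\section{Necessity of large transfers from degree four on}
\label{sect-5}

One may ask whether transfers with many thresholds can also be broken up when $n\ge4$. They cannot, even with chains of unlimited length and with arbitrarily small errors at the endpoints.

\begin{theorem}
\label{th-nec}
Let $n\ge4$, $0\le m<n$, $j\ge1$ and $N\ge m+2j+1$. Call a step $Z\cx{(n,m)}Z'$ between random variables on $\Omega$ \emph{restricted} if at least one of the following holds:
\begin{itemize}
\item[{\rm(a)}] $Z$ and $Z'$ differ in at most $m+2j$ states;
\item[{\rm(b)}] $\Fbar_Z^{[n-1]}\le\Fbar_{Z'}^{[n-1]}$ on $\R$;
\item[{\rm(c)}] $m\le n-2$ and $\E[Z^{m+1}]=\E[(Z')^{m+1}]$.
\end{itemize}
For every strictly increasing $X$ on $\Omega$, there is an alternating transfer $(X,Y)$ of degree $n$ and type $(m,j)$ that is not a limit of pairs joined by finite chains of restricted steps.
\end{theorem}

\begin{proof}
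Let $\xi_0<\cdots<\xi_{N-1}$ be the values of $X$, and put $\xi_{-1}=\xi_0-1$ and $q=m+2j$. Choose $t_l\in(\xi_{m+2l-3},\xi_{m+2l-2})$ for $1\le l\le j$. Let $T$ consist of these points and of one point from each interval $(\xi_{i-1},\xi_i)$ with $q<i<N$. Define
$$
 \Lambda(Z)=\sum_{t\in T}\E[(Z-t)_+^r].
$$
We claim that there are $c>0$ and a neighbourhood $V$ of $X$ such that
\begin{equation}
\label{eq-gain}
 \Lambda(Z')-\Lambda(Z)\ge c\,\E|Z'-Z|\quad\hbox{for every restricted step within }V.
\end{equation}

Suppose not. Then there is a sequence of nontrivial steps, all satisfying the same one of (a)--(c), whose endpoints tend to $X$ and for which $(\Lambda(Z')-\Lambda(Z))/\E|Z'-Z|\to0$. Along a subsequence, the vectors with entries $p_\omega(Z'(\omega)-Z(\omega))/\E|Z'-Z|$ converge to some $(v_0,\ldots,v_{N-1})\ne0$. By the mean value theorem,
$$
 \sum_iv_i\xi_i^d=0\quad(0\le d<m),\qquad G(t):=\sum_iv_i(\xi_i-t)_+^{r-1}\ge0\quad(t\in\R),
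$$
and $G=0$ on $T$. Working down from the top gives $v_i=0$ for $i>q$. Since $r\ge3$, the function $G$ is differentiable, so $G'(t_l)=0$ as well.

Put $\phi=\sum_{i\le q}v_i\mathbf 1_{(\xi_{-1},\xi_i)}$. Then $G(t)=(r-1)\int_t^\oo(s-t)^{r-2}\phi(s)\d s$ for $t\ge\xi_{-1}$. We apply Lemma \ref{le-rigid} to $\phi$, with $r-1$ in place of $r$ and with thresholds $t_1,\ldots,t_j$. If $m\ge1$, we use type $(m-1,j)$ and the intervals $(\xi_i,\xi_{i+1})$, $0\le i<q$. If $m=0$, we use type $(0,j)$ and the intervals $(\xi_{i-1},\xi_i)$, $0\le i\le q$. In both cases $\phi$ is balanced, and \eqref{eq-SW} holds because $r\ge3$.

The lemma shows that $\phi$ is nonzero and alternates in sign on these intervals. So its jumps, and hence $v_0,\ldots,v_q$, are all nonzero. This excludes (a). Next, $G$ is positive just below $\xi_q$ and vanishes at $t_j$, so it is not decreasing. This excludes (b), under which $\Fbar_{Z'}^{[n]}-\Fbar_Z^{[n]}$ is decreasing. Finally, $\sum_iv_i\xi_i^m\ne0$ if $m\le n-2$. For $m\ge1$ this is the assertion of the lemma about the order at $-\oo$, and for $m=0$ the sum is the value of $\phi$ on the first interval. This excludes (c) and proves \eqref{eq-gain}.

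We may take $V$ to be an open cube whose coordinate intervals are pairwise disjoint. There is an open neighbourhood $V'\subseteq V$ of $X$ with the following property: if $X',Y'\in V'$ and $X'\cx{(n,m)}Z\cx{(n,m)}Y'$, then $Z\in V$ after a permutation of states that preserves probabilities. Indeed, $\max Z\le\max Y'$ and $\E Z\ge\E X'$, so such $Z$ stay bounded. As $X',Y'\to X$, any limit of them has the same $n$-th integrated survival function as $X$, and hence the same distribution. Since $X$ has $N$ distinct values, this limit is a permutation of $X$ of the stated kind.

Now take a chain of restricted steps with endpoints $X',Y'\in V'$, and permute each member into $V$. The steps remain restricted, because two elements of $V$ can take a common value only in the same state. Summing \eqref{eq-gain} along the chain gives
\begin{equation}
\label{eq-chain}
 \Lambda(Y')-\Lambda(X')\ge c\,\E|Y'-X'|.
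\end{equation}

On the other hand, apply Lemma \ref{le-move} to the lowest $q+1$ states of $X$, with $k=m$, thresholds $t_1,\ldots,t_j$ and small $\delta$. We obtain $Y\in V'$ with $Y\ne X$ and $\Lambda(Y)=\Lambda(X)$. Sufficiently short intervals at $\xi_0,\ldots,\xi_q$ satisfy \eqref{eq-SW}, so $X\cx{(n,m)}Y$ by Proposition \ref{pr-cut}. By \eqref{eq-gain} this step is not restricted, so all $q+1$ states move. Hence $(X,Y)$ is an alternating transfer of type $(m,j)$. It is not a limit of pairs satisfying \eqref{eq-chain}, and the theorem follows.
\end{proof}

If $m\le n-2$, every $d$-convex shift with $m<d\le n$ satisfies (b) or (c). So for $n\ge4$, on any space with at least $m+3$ states, pure shifts of these degrees do not generate the order, even in the limit. This applies in particular to the weak $n$-convex order and to $n$-th degree stochastic dominance.

\section{Discussion}

The Hardy--Littlewood--P\'olya theorem holds in every degree, with the same kind of bound on the number of steps, once transfers are allowed to preserve partial moments as well as moments. What changes at degree four is the size of the steps. Up to degree three they can be confined to three states. From degree four on, for $N=m+2j+1$, some comparisons require all $N$ states to move at once.

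Theorem \ref{th-main} also gives an exact test that needs no continuity or differentiability. A symmetric function of $N$ equally likely outcomes respects $\cx{(n,m)}$ if and only if it does not decrease under any alternating transfer of degree $n$ with $k\ge m$. Each outcome stays between its initial and final values, so the same test applies to functions defined only on nonnegative vectors.

Three limits of our results should be noted. Theorem \ref{th-nec} concerns a fixed finite space, and does not decide the conjectures of \cite{SGZH26}, which are posed on an atomless space. Theorem \ref{th-sep} does not cover distribution functions that cross infinitely often. Finally, we have used the orders on the whole real line. When $n-m\ge4$, the versions defined on a bounded reference interval are strictly stronger \citep{WW25}. Our theorems apply to pairs ordered in that stronger sense, but the individual steps are only shown to respect the order on $\R$.

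\end{document}
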